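\documentclass[10pt,journal,twoside]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{remark}{\textbf{Remark}}
\newenvironment{pf}{\par{\bf Proof:}}{\hfill$\square$\par}
\newcommand{\R}{{\mathbb R}}
\newcommand{\V}{{\bf V}}
\newcommand{\En}{{\cal E}}
\newcommand{\Cf}{{\cal C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{{\rm Im}\,}
\newcommand{\str}{{\rm st}}

\begin{document}
\title{\LARGE Strahler Numbers of Generalized Cacti and the Control Energy of Fast Switched Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A switched linear system can be structurally controllable although none of its averaged systems is controllable. This paper asks what control then costs when the switching is fast. The horizon and the duty cycle are fixed, and the input is designed for a known switching signal. When the subsystem is redrawn independently every $\eps$ time units, we show that the worst-case energy of a controllable system has order $\eps^{-\rho}$ in probability, for an integer $\rho$ given by a rank test. No signal of period $\eps$ achieves a smaller order. For almost all realizations of a structurally controllable system with $n$ states, $\rho$ is at most the Strahler number of any generalized cactus configuration covering the states, and hence at most $\log_2 n$. Complete binary stems attain $\lfloor\log_2 n\rfloor$. For generalized stems we find the exact exponents of random and of optimal periodic switching. On the same system they can be $1$ and $2n-4$.
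\end{abstract}

\section{Introduction}
A switched linear system runs one of finitely many linear subsystems at a time. In applications such as power conversion, the switching is fast, and the share of time given to each subsystem, the duty cycle, is set by the operating point. These systems are commonly studied through their averaged models, both for periodic switching \cite{ezzine,mallik} and for random switching \cite{hasler}. Randomized modulation is also used in converters to shape their spectra \cite{stankovic}.

Averaging can destroy controllability. The controllable subspace of a switched system was characterized in \cite{sun}. Liu, Lin and Chen \cite{liu} then extended Lin's structural theory \cite{lin} to switched systems, by an argument based on linear combinations of the subsystems. Zhang, Xia and Li \cite{zhang} found a gap in that argument: they gave a structurally controllable system for which every such combination is uncontrollable. They proved the criterion of \cite{liu} by another route, introducing generalized stems, buds and cacti. Related work treats input selection \cite{pequito}, ensembles \cite{yin} and the length of controllable switching sequences \cite{mason}.

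The example of \cite{zhang} has a quantitative consequence. At a fixed duty cycle, faster switching brings the system closer to an uncontrollable one, so the control energy must diverge. \emph{How fast does it diverge, and can the rate be read from a generalized cactus?} To our knowledge this has not been asked. The closest results concern other limits. The scaling laws for temporal networks in \cite{li} vary the durations of a fixed number of snapshots, each assumed controllable. Short horizons are treated in \cite{seidman}, and deterministic perturbations of linear time-invariant (LTI) systems in \cite{ozveren}.

We answer the question as follows, for a fixed horizon and a switching signal known to the controller.
\begin{itemize}
\item Under independent random switching with slot length $\eps$, the energy of a controllable system has order $\eps^{-\rho}$ in probability. Here $\rho$ is an explicit integer, which we call the averaging index (Theorem \ref{th-energy}). Signals that meet the duty cycle in every frame of length $\eps$ cannot lower this order (Proposition \ref{pr-lower}).
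\item For special weights, $\rho$ can grow linearly in the number $n$ of states. For almost all weights on a structurally controllable pattern, it is at most the Strahler number of any generalized cactus configuration covering the states (Theorem \ref{th-strahler}). This gives $\rho\le\log_2n$. It also gives $\rho\le1+\log_2\delta$, whatever the size of the system, if the averaged system misses Lin's rank condition by $\delta\ge1$ (Theorem \ref{th-log}). The integer parts of both bounds are attained for infinitely many $n$.
\item For generalized stems, we find both $\rho$ and the best exponent of periodic switching (Theorem \ref{th-stem}). A path ending in a fork costs order $\eps^{-1}$ under random switching, and at least order $\eps^{-(2n-4)}$ under every fixed periodic waveform.
\end{itemize}
Theorem \ref{th-strahler} also yields a short proof of the sufficiency of the criterion in \cite{liu,zhang}. That proof starts from an averaged LTI system, as \cite{liu} intended.

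Section \ref{sec-pre} collects the background and poses the problem. Section \ref{sec-main} contains the results and their proofs, and Section \ref{sec-con} concludes.

{\bf Notations:} We write $[N]=\{1,\dots,N\}$. Bold capitals are subspaces, $\im M$ is the column space of $M$, and $e_x$ is the unit vector of the state vertex $x$. Norms are Euclidean, and $\preceq$ is the semidefinite order. Positive constants $c,c'$ may change from line to line and may depend on the system, but not on the small parameter. Random variables $Z_\eps$ \emph{have order $a_\eps$ in probability} if, for each $\gamma>0$, there is $c$ such that $\Pr(c^{-1}\le Z_\eps/a_\eps\le c)\ge1-\gamma$ for all small $\eps$.

\section{Preliminaries and Motivations}\label{sec-pre}
\subsection{Controllability and control energy}
We study the system
\begin{equation}\label{plant}
\dot x(t)=A_{\sigma(t)}x(t)+B_{\sigma(t)}u_{\sigma(t)}(t),\qquad x(t)\in\R^n,
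\end{equation}
where $\sigma:[0,1]\to[N]$ is piecewise constant. Put $B=[B_1,\dots,B_N]$.

\begin{lemma}[\cite{sun}]\label{le-sun}
System (\ref{plant}) is controllable if and only if $\R^n$ is the only subspace that contains $\im B$ and is invariant under $A_1,\dots,A_N$.
\end{lemma}

For a signal $\sigma$ with transition matrix $\Phi$, the Gramian is
$$G(\sigma)=\int_0^1\Phi(1,t)B_{\sigma(t)}B_{\sigma(t)}^\top\Phi(1,t)^\top dt.$$
The \emph{control energy} is $\En(\sigma)=1/\lambda_{\min}(G(\sigma))\in(0,\infty]$. It is the least value of $\int_0^1\|u\|^2dt$ that steers the origin to the worst unit vector, when the input is designed with $\sigma$ known.

Throughout, $\alpha=(\alpha_1,\dots,\alpha_N)$ is a fixed \emph{duty cycle}, with $\alpha_i>0$ and $\sum_i\alpha_i=1$. Let
$$\bar A=\sum\nolimits_{i=1}^N\alpha_iA_i.$$
Each subsystem has its own input, so the \emph{averaged system} is the pair $(\bar A,B)$. We take $\eps=1/K$ with $K$ an integer, and consider two kinds of fast signals.
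\begin{itemize}
\item The \emph{random signal} $\sigma_\eps$ is constant on each slot $[(k-1)\eps,k\eps)$. Its values on the slots are independent, and equal $i$ with probability $\alpha_i$.
\item A \emph{waveform} $\theta$ is a piecewise constant signal of period one that spends time $\alpha_i$ per period in subsystem $i$. It defines the \emph{periodic signal} $\theta_\eps(t)=\theta(t/\eps)$.
\end{itemize}
We shall use the standard diffusion approximation for Markov chains.

\begin{lemma}[{\cite[Thm.~11.2.3]{stroock}}]\label{le-sv}
Let $(Z_k^\eps)_{k\ge0}$ be time-homogeneous Markov chains in a Euclidean space, with a common initial point. Suppose that the increment $\zeta$ from the state $z$ satisfies
$${\rm ess\,sup}\|\zeta\|\to0,\quad \eps^{-1}{\mathbb E}\zeta\to b(z),\quad \eps^{-1}{\mathbb E}\zeta\zeta^\top\to a(z),$$
uniformly for $z$ in bounded sets, with $a,b$ continuous. Suppose also that, from every initial point, the diffusion with drift $b$ and diffusion matrix $a$ exists for all time and is unique in law. Then $Z^\eps_{1/\eps}$ converges in distribution to this diffusion at time one.
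\end{lemma}

\subsection{Graph-theoretic preliminaries}
In a \emph{structured system}, each entry of the $A_i$ and $B_i$ is a fixed zero or an independent real parameter, called a weight. A choice of weights is a \emph{realization}, and ``almost all'' refers to Lebesgue measure on the weights. The system is \emph{structurally controllable} if some realization is controllable. The generic rank is denoted by ${\rm grank}$.

The \emph{colored union graph} ${\cal G}_c$ has a set $X$ of $n$ state vertices and one input vertex for each column of $B$. A weight in row $v$ and column $k$ of $A_i$ or $B_i$ gives an edge of color $i$ with tail $k$ and head $v$. A state vertex is \emph{input-reachable} if some path leads to it from an input vertex. Edges are \emph{S-disjoint} if no two share a head and no two share both tail and color.

\begin{lemma}[\cite{liu,zhang}]\label{le-crit}
A structured system is structurally controllable if and only if (i) all state vertices are input-reachable and (ii) ${\cal G}_c$ has $n$ S-disjoint edges.
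\end{lemma}

We use only the necessity, which is the easy direction.

Assume (i), and let $\Cf$ be a set of $n$ S-disjoint edges. For an edge of $\Cf$, call the head a \emph{child} of the tail. Every state vertex has exactly one parent, and an input vertex has at most one child. By following parents from a state vertex, one reaches an input vertex or enters a cycle. So each component of $\Cf$ is a tree rooted at an input vertex, or a cycle with trees growing out of it. These are the \emph{generalized stems} and \emph{generalized buds} of \cite{zhang}, and $\Cf$ is a \emph{generalized cactus configuration covering $X$}.

\subsection{Motivations}
Define the \emph{deficiency} of a structured system by
$$\delta=n-{\rm grank}[\bar A,B].$$
It does not depend on $\alpha$. If $\delta\ge1$, no realization has a controllable averaged system.

\begin{example}\label{ex-fork}
Let $N=2$ and $n\ge3$. Take a path $u\to x_0\to\cdots\to x_{n-3}$ of color $1$, where $u$ is an input vertex. Add an edge $x_{n-3}\to y$ of color $1$ and an edge $x_{n-3}\to y'$ of color $2$. This graph is a generalized stem, and $\delta=1$. For $n=3$ it is the counterexample in \cite[Example 2]{zhang}.
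\end{example}

In this example the averaged system moves $y$ and $y'$ in a fixed ratio. They can be separated only through the fluctuations of $\sigma$ around its duty cycle, whose effect vanishes as $\eps\to0$. Our aim is to find the resulting growth of $\En(\sigma_\eps)$ and $\En(\theta_\eps)$, and to relate it to ${\cal G}_c$.

\section{Main Results}\label{sec-main}
We first reduce the growth of the energy to a rank test. We then bound the outcome of that test by means of generalized cacti. Finally, we compute the exponents of generalized stems.

\subsection{Averaging index and control energy}
\begin{definition}[Averaging index]
A \emph{$j$-product} is a finite, possibly empty, product of the matrices $\bar A,A_1,\dots,A_N$ in which at most $j$ factors are taken from $A_1,\dots,A_N$. Let $\V_j$ be the sum of the subspaces $P\,\im B$ over all $j$-products $P$. The \emph{averaging index} $\rho$ is the least $j$ with $\V_j=\R^n$.
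\end{definition}

Put $\Delta_i=A_i-\bar A$. Then $\V_0$ is the controllable subspace of $(\bar A,B)$, and
\begin{equation}\label{recursion}
\V_j=\V_{j-1}+\sum\nolimits_{i=1}^N\sum\nolimits_{k=0}^{n-1}\bar A^k\Delta_i\V_{j-1},\quad j\ge1.
\end{equation}
If $\V_j=\V_{j-1}$, this subspace is invariant under every $A_i$. By Lemma \ref{le-sun}, the system is therefore controllable exactly when $\rho$ is finite. In that case $\rho\le n-1$, and the numbers $n_0=\dim\V_0$ and $n_j=\dim\V_j-\dim\V_{j-1}$, $1\le j\le\rho$, are positive.

For the rest of this subsection the system is controllable. Choose orthonormal coordinates in which each $\V_j$ is spanned by the first $n_0+\cdots+n_j$ basis vectors. For $\mu>0$, set
\begin{gather*}
\Lambda_\mu={\rm diag}(I_{n_0},\mu I_{n_1},\dots,\mu^\rho I_{n_\rho}),\\
F(\mu)=\Lambda_\mu^{-1}\bar A\Lambda_\mu,\qquad L_i(\mu)=\mu\Lambda_\mu^{-1}\Delta_i\Lambda_\mu.
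\end{gather*}
This conjugation multiplies the block $(k,j)$ by $\mu^{j-k}$. Since $\bar A\V_j\subseteq\V_j$ and $\Delta_i\V_j\subseteq\V_{j+1}$, both $F(\mu)$ and $L_i(\mu)$ are polynomial in $\mu$. Write $F=F(0)$ and $L_i=L_i(0)$. We also have
\begin{equation}\label{centered}
\Lambda_\mu^{-1}B=B,\qquad \sum\nolimits_i\alpha_iL_i(\mu)=0.
\end{equation}

The next lemma describes the limit of the rescaled Gramian. Its proof follows the classical argument for the invertibility of a Malliavin matrix \cite{bismut}.

\begin{lemma}\label{le-positive}
Let $w_1,\dots,w_N$ be independent standard Brownian motions, and let $Q=\sum_i\alpha_iB_iB_i^\top$. Define $\Psi,H$ by $\Psi(0)=I$, $H(0)=0$ and the It\^o equations
\begin{equation}\label{sde}
\begin{aligned}
d\Psi&=\Psi\Big(F+\tfrac12\sum_i\alpha_iL_i^2\Big)dt+\sum_i\sqrt{\alpha_i}\,\Psi L_i\,dw_i,\\
dH&=\Psi Q\Psi^\top dt.
\end{aligned}
\end{equation}
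Then $H(1)$ is positive definite almost surely.
\end{lemma}

\begin{pf}
Identify the $j$th coordinate block with $\V_j/\V_{j-1}$, where $\V_{-1}=\{0\}$. Then $F$ acts on this block as the map induced by $\bar A$, and $L_i$ sends it to the next block by the map induced by $\Delta_i$. By (\ref{recursion}) and induction on $j$, a subspace that contains $\im B$ and is invariant under $F,L_1,\dots,L_N$ contains every block. It thus equals $\R^n$.

Let ${\bf U}_t$ be the sum of the subspaces $\Psi(s)\im B$ over $0\le s\le t$. By continuity, $\im H(1)={\bf U}_1$. By Blumenthal's zero-one law, ${\bf U}=\bigcap_{t>0}{\bf U}_t$ is almost surely a deterministic subspace. Since the ${\bf U}_t$ are nested subspaces of $\R^n$, the stopping time $\tau=\inf\{t>0:{\bf U}_t\ne{\bf U}\}$ is almost surely positive. Fix a deterministic $q\perp{\bf U}$, and let
$${\bf Z}=\{v:\ \text{almost surely, }q^\top\Psi(t)v=0\text{ for all }t<\tau\}.$$
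This subspace contains $\im B$.

Let $v\in{\bf Z}$. The quadratic variation of $q^\top\Psi v$ is $\sum_i\alpha_i\int(q^\top\Psi L_iv)^2dt$, and it vanishes before $\tau$. Hence $L_iv\in{\bf Z}$ for all $i$, and so $L_i^2v\in{\bf Z}$. The drift of $q^\top\Psi v$ also vanishes before $\tau$, which now gives $Fv\in{\bf Z}$. By the first paragraph, ${\bf Z}=\R^n$. Taking $t=0$ yields $q=0$. Therefore ${\bf U}={\bf U}_1=\R^n$.
\end{pf}

\begin{theorem}\label{th-energy}
Let system (\ref{plant}) be controllable. As $\eps\to0$, exactly $n_j$ of the ordered eigenvalues of $G(\sigma_\eps)$ have order $\eps^j$ in probability, for $j=0,\dots,\rho$. Moreover, $\eps^\rho\En(\sigma_\eps)$ converges in distribution to a random variable that is almost surely finite and positive.
\end{theorem}

\begin{pf}
Let $\mu=\sqrt\eps$ and
$$T_i=\eps\Lambda_\mu^{-1}A_i\Lambda_\mu=\mu L_i(\mu)+\eps F(\mu).$$
Let $i_1,\dots,i_K$ be the values of $\sigma_\eps$, listed backward from time one. Starting from $\Psi_0=I$ and $H_0=0$, define
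\begin{align*}
\Psi_k&=\Psi_{k-1}e^{T_{i_k}},\\
H_k&=H_{k-1}+\eps\Psi_{k-1}Q_{i_k}\Psi_{k-1}^\top,
\end{align*}
where $Q_i=\int_0^1e^{sT_i}B_iB_i^\top e^{sT_i^\top}ds$. Splitting the Gramian over the slots and using (\ref{centered}) gives
\begin{equation}\label{scaled}
G(\sigma_\eps)=\Lambda_\mu H_K\Lambda_\mu.
\end{equation}

The pair $(\Psi_k,H_k)$ is a Markov chain. We have $Q_i=B_iB_i^\top+O(\mu)$ and
$$e^{T_i}=I+\mu L_i(\mu)+\eps\big(F+\tfrac12L_i^2\big)+O(\mu^3).$$
The following estimates are uniform for $(\Psi,H)$ in bounded sets. The increments are $O(\mu)$. The term $\mu L_i(\mu)$ has mean zero by (\ref{centered}), so the mean increment is $\eps$ times the drift of (\ref{sde}), up to $O(\mu^3)$. The second moment of the increment of ${\rm vec}\,\Psi$ is
$$\eps\sum\nolimits_i\alpha_i{\rm vec}(\Psi L_i){\rm vec}(\Psi L_i)^\top+O(\mu^3).$$
All second moments that involve the increment of $H$ are $O(\mu^3)$. In (\ref{sde}), $\Psi$ solves a linear equation and $H$ is an integral of a function of $\Psi$, so the solution is unique and does not explode. By Lemma \ref{le-sv}, $H_K$ converges in distribution to $H(1)$.

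By Lemma \ref{le-positive}, the extreme eigenvalues of $H_K$ have order one in probability. From (\ref{scaled}),
$$\lambda_{\min}(H_K)\Lambda_\mu^2\preceq G(\sigma_\eps)\preceq\lambda_{\max}(H_K)\Lambda_\mu^2.$$
Monotonicity of eigenvalues gives the first claim. Finally, $\mu^\rho\Lambda_\mu^{-1}$ tends to the orthogonal projection $\Pi$ onto the last block. Hence $\eps^\rho\En(\sigma_\eps)=\|\eps^\rho G(\sigma_\eps)^{-1}\|$ converges in distribution to $\|\Pi H(1)^{-1}\Pi\|$, which is almost surely finite and positive.
\end{pf}

The index $\rho$ also limits deterministic signals. For a signal $\sigma$, put $Y_i(t)=\int_0^t({\bf 1}_{\{\sigma(s)=i\}}-\alpha_i)ds$. Call $\max_{i,t}|Y_i(t)|$ the \emph{discrepancy} of $\sigma$.

\begin{proposition}\label{pr-lower}
Let system (\ref{plant}) be controllable. There is $c>0$ such that, for all small $\eta$, every signal of discrepancy at most $\eta$ satisfies $\En(\sigma)\ge c\eta^{-\rho}$. If $N=2$, it satisfies $\En(\sigma)\ge c\eta^{-2\rho}$.
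\end{proposition}

\begin{pf}
In the coordinates $y=\Lambda_\mu^{-1}x$, the unforced system is
$$\dot y=(F(\mu)+\dot R)y,\qquad R(t)=\mu^{-1}\sum\nolimits_iY_i(t)L_i(\mu).$$
Suppose its transition matrix is bounded on $[0,1]$, uniformly in $\sigma$ and $\eta$. Then $G(\sigma)\preceq c'\Lambda_\mu^2$, so $\En(\sigma)\ge c\mu^{-2\rho}$.

For general $N$, take $\mu=\sqrt\eta$. Then $R=O(\mu)$ and $\dot R=O(\mu^{-1})$. The variable $z=(I-R)y$ satisfies
$$\dot z=\big((I-R)F(\mu)-R\dot R\big)(I-R)^{-1}z.$$
For small $\eta$, this coefficient matrix and $(I-R)^{\pm1}$ are uniformly bounded. Gronwall's inequality gives the required bound.

For $N=2$, take $\mu=\eta$. As $Y_2=-Y_1$, the matrix $R(t)$ is a scalar multiple of $L_1(\mu)-L_2(\mu)$. It is bounded and commutes with $\dot R$. The substitution $z=e^{-R}y$, as in \cite{sussmann}, gives $\dot z=e^{-R}F(\mu)e^Rz$, and we conclude in the same way.
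\end{pf}

\begin{remark}
A signal that meets the duty cycle in each frame $[(k-1)\eps,k\eps)$ has discrepancy at most $\eps$. Its energy is thus at least $c\eps^{-\rho}$, however it switches within the frames. This covers all signals of period $\eps$ with duty cycle $\alpha$. The discrepancy of $\sigma_\eps$ is larger: by Donsker's theorem, it has order $\sqrt\eps$ in probability. For $N=2$, Proposition \ref{pr-lower} shows that $\sigma_\eps$ has the optimal order of energy at that discrepancy too.
\end{remark}

\subsection{Strahler number of a generalized cactus}
The Strahler number is a classical measure of the branching of a rooted tree; see \cite{esparza}. The following form of its definition also applies to generalized buds. Let $\Cf$ be a generalized cactus configuration covering $X$.

\begin{definition}[Strahler number]
A labeling $s:X\to\{0,1,\dots\}$ is \emph{admissible} if, for each $x\in X$, every child $y$ of $x$ has $s(y)\le s(x)$, and at most one child has $s(y)=s(x)$. The \emph{Strahler number} $\str(\Cf)$ is the minimum of $\max_xs(x)$ over the admissible labelings.
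\end{definition}

The smallest admissible labeling is found in linear time, working up from the childless vertices, which get the label $0$. Any other vertex off the cycles gets the largest label of its children, increased by one if that label occurs more than once. All vertices of a cycle get the same label. It is $0$ if no edge of $\Cf$ leaves the cycle. Otherwise it is one more than the largest label of a child off the cycle.

A \emph{fork} of $\Cf$ is a vertex with at least two children.

\begin{lemma}\label{le-forks}
If $\str(\Cf)=r\ge1$, then $\Cf$ has at least $2^{r-1}$ forks.
\end{lemma}

\begin{pf}
Use the smallest labeling. A vertex off the cycles with label $k\ge1$ has a child of label $k$ or two children of label $k-1$. By induction on the size of its subtree, that subtree contains at least $2^k-1$ forks. This settles the case where the label $r$ occurs off the cycles. Otherwise some cycle vertex has a child off the cycle with label $r-1$. That cycle vertex is a fork, and the subtree of the child contains at least $2^{r-1}-1$ more.
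\end{pf}

The next proposition is the combinatorial core of the paper. At a fork, the averaged matrix can be used to enter one branch, because what it sends into the other branches can be subtracted. A similar idea is used in \cite{arvind} to isolate a monomial of a sparse noncommutative polynomial by logarithmically many of its letters.

\begin{proposition}\label{pr-key}
Give weight one to the edges of $\Cf$ and weight zero to all other edges, and let $s$ be admissible. For $x\in X$ and $l\ge0$, define
\begin{itemize}
\item ${\bf T}(x,l)$, the span of the $e_v$ such that $\Cf$ has a walk of length $l$ from $x$ to $v$;
\item ${\bf Z}(x,l)$, the span of the $Pe_x$ such that $P$ is an $s(x)$-product with exactly $l$ factors.
\end{itemize}
Then ${\bf Z}(x,l)={\bf T}(x,l)$.
\end{proposition}

\begin{pf}
Every product $P$ of $l$ factors from $\bar A,A_1,\dots,A_N$ satisfies
\begin{equation}\label{support}
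Pe_x\in{\bf T}(x,l).
\end{equation}
So it suffices to prove ${\bf T}(x,l)\subseteq{\bf Z}(x,l)$. We use induction on $l$, for all $x$ at once. The case $l=0$ is trivial.

Let $l\ge1$. Let $y_1,\dots,y_k$ be the children of $x$, reached by edges of colors $i_1,\dots,i_k$. These colors are distinct, so
$$A_{i_a}e_x=e_{y_a},\qquad \bar Ae_x=\sum\nolimits_a\alpha_{i_a}e_{y_a}.$$
Also ${\bf T}(x,l)=\sum_a{\bf T}(y_a,l-1)$. We treat the summands in turn.

Suppose $s(y_a)<s(x)$. If $P$ is an $s(y_a)$-product with $l-1$ factors, then $PA_{i_a}$ is an $s(x)$-product with $l$ factors, and $PA_{i_a}e_x=Pe_{y_a}$. By induction,
\begin{equation}\label{light}
{\bf T}(y_a,l-1)={\bf Z}(y_a,l-1)\subseteq{\bf Z}(x,l).
\end{equation}

At most one child remains, say $y_1$, and it has $s(y_1)=s(x)$. For an $s(x)$-product $P$ with $l-1$ factors,
$$\alpha_{i_1}Pe_{y_1}=P\bar Ae_x-\sum\nolimits_{a\ge2}\alpha_{i_a}Pe_{y_a}.$$
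The first term on the right lies in ${\bf Z}(x,l)$ by definition. The others lie in it by (\ref{support}) and (\ref{light}). Hence (\ref{light}) holds for $a=1$ as well.
\end{pf}

\subsection{Bounds for structurally controllable systems}
In the realization of Proposition \ref{pr-key}, the generalized buds are cut off from the inputs. We shall recover them through a known property of LTI systems: input-reachability makes all nonzero eigenvalues generically controllable \cite{hosoe}. We include a short proof.

\begin{lemma}\label{le-nilpotent}
If all state vertices are input-reachable, then $\im\bar A^n\subseteq\V_0$ for almost all realizations.
\end{lemma}

\begin{pf}
Let $m$ be the number of entries of $[\bar A,B]$ that are not identically zero. They are a surjective linear image of the weights, so we may regard them as the parameters. Let them range over ${\mathbb C}^m$.

For a nonempty $S\subseteq X$, let ${\cal Z}_S$ be the set of triples $(p,\lambda,q)$ with the following properties: $p\in{\mathbb C}^m$, $\lambda\ne0$, the complex row vector $q$ has support $S$ and first nonzero entry $1$, and $q\bar A=\lambda q$, $qB=0$. Suppose ${\cal Z}_S\ne\emptyset$, and let $S'$ be the set of tails of edges with head in $S$. Then $S\subseteq S'$, because $\lambda q_k\ne0$ for $k\in S$. By input-reachability, $S'$ also contains a vertex outside $S$.

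The pairs $(\lambda,q)$ lie in a variety of dimension $|S|$. For a fixed pair, each $k\in S'$ imposes a nontrivial affine equation on the parameters in column $k$. These equations involve disjoint sets of parameters. Hence
$$\dim{\cal Z}_S\le|S|+m-|S'|<m.$$
So the projections of the sets ${\cal Z}_S$ lie in a proper algebraic subset of ${\mathbb C}^m$, whose real points have measure zero. Outside this subset, the map induced by $\bar A$ on $\R^n/\V_0$ has no nonzero eigenvalue. It is therefore nilpotent.
\end{pf}

\begin{theorem}\label{th-strahler}
Suppose all state vertices are input-reachable, and let $\Cf$ be a generalized cactus configuration covering $X$. For each duty cycle, almost all realizations satisfy $\rho\le\str(\Cf)$.
\end{theorem}

\begin{pf}
Let $r=\str(\Cf)$, and fix an admissible labeling with maximum $r$. For any realization, let $\tilde\V$ be the sum of the subspaces $P\,\im[B,\bar A^n]$ over all $r$-products $P$.

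Step 1: We show that $\tilde\V=\R^n$ for the realization of Proposition \ref{pr-key}. Let $v\in X$.

Suppose $v$ lies in a generalized stem, and let $x$ be the child of its input vertex. Then $e_x$ is a column of $B$, and $\Cf$ has a walk from $x$ to $v$. Proposition \ref{pr-key} gives $e_v\in\tilde\V$.

Suppose $v$ lies in a generalized bud. Following parents $l=(r+1)n$ times from $v$ leads to a state vertex $x$. By Proposition \ref{pr-key}, $e_v$ is a linear combination of vectors $Pe_x$, where $P$ is an $r$-product with $l$ factors. In such a product, at least $(r+1)n-r$ factors equal $\bar A$, and they form at most $r+1$ runs. One run has length at least $n$. Thus $P=P'\bar A^nP''$ with $P'$ an $r$-product, and $Pe_x\in P'\,\im\bar A^n\subseteq\tilde\V$.

Step 2: By Step 1, we can choose $n$ columns of matrices $P[B,\bar A^n]$, with each $P$ an $r$-product, whose determinant is nonzero at one realization. This determinant is a polynomial in the weights. So $\tilde\V=\R^n$ for almost all realizations. By Lemma \ref{le-nilpotent}, almost all realizations also satisfy $\im[B,\bar A^n]\subseteq\V_0$. Since $P\V_0\subseteq\V_r$ for every $r$-product $P$, they satisfy $\V_r\supseteq\tilde\V=\R^n$.
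\end{pf}

\begin{remark}
A finite $\rho$ implies controllability, so Theorem \ref{th-strahler} contains the sufficiency part of Lemma \ref{le-crit}. The averaged system accounts for the nonzero eigenvalues, and Proposition \ref{pr-key} supplies the rest. No analysis of cancellations among linkings is needed.
\end{remark}

\begin{theorem}\label{th-log}
Let system (\ref{plant}) be structurally controllable with deficiency $\delta$, and fix a duty cycle. For almost all realizations, $\En(\sigma_\eps)$ has order $\eps^{-\rho}$ in probability, where $\rho=0$ if $\delta=0$, and
\begin{equation}\label{logbound}
1\le\rho\le\min\{\lfloor\log_2n\rfloor,\ 1+\lfloor\log_2\delta\rfloor\}
\end{equation}
if $\delta\ge1$.
\end{theorem}

\begin{pf}
The generic rank of $[\bar A,B]$ is the size of a maximum matching between its rows and columns. So ${\cal G}_c$ has $n-\delta$ edges with distinct heads and distinct tails. They form a matching between the rows and the columns of $[A_1,\dots,A_N,B]$. The matchings of this larger matrix are exactly the S-disjoint edge sets. By Lemma \ref{le-crit}, all state vertices are input-reachable and the maximum size of such a matching is $n$.

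Enlarge our matching along augmenting paths until it has size $n$, and call the result $\Cf$. An augmentation keeps every matched column matched. Hence the $n$ edges of $\Cf$ have at least $n-\delta$ distinct tails, and $\Cf$ has at most $\delta$ forks. It also has at most $n/2$ forks, because each fork is the tail of at least two edges.

Lemma \ref{le-forks} gives $\str(\Cf)=0$ if $\delta=0$. If $\delta\ge1$, it gives $2^{\str(\Cf)-1}\le\min\{\delta,n/2\}$. The upper bounds now follow from Theorem \ref{th-strahler}. If $\delta\ge1$, then $\V_0\subseteq\im[\bar A,B]\ne\R^n$, so $\rho\ge1$. Theorem \ref{th-energy} gives the order of the energy.
\end{pf}

The configuration in this proof is found by two maximum matching computations. The next example shows that a logarithmic bound cannot hold for all controllable realizations.

\begin{example}
Let $N=2$ and $n=3m+1$, with one input edge $u\to x_0$. For $k\in[m]$, take edges $x_{k-1}\to y_k$ and $y_k'\to x_k$ of color $1$, and edges $x_{k-1}\to y_k'$ and $y_k\to x_k$ of color $2$. Deleting the edges $y_k'\to x_k$ leaves a generalized stem of Strahler number one. As $\delta\ge1$, almost all realizations have $\rho=1$.

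Now give weight $-1$ to the edges $y_k'\to x_k$ and weight $1$ to the others. This realization is controllable, since $A_2A_1e_{x_{k-1}}=e_{x_k}$, $A_1e_{x_{k-1}}=e_{y_k}$ and $A_2e_{x_{k-1}}=e_{y_k'}$. However, $\bar A^2e_{x_{k-1}}=0$. A product that reaches $x_m$ from $x_0$ consists of $m$ consecutive pairs of factors, and none of these pairs can be $\bar A^2$. Thus $\rho\ge m=(n-1)/3$ for every duty cycle.
\end{example}

\subsection{Exact exponents for generalized stems}
Suppose now that the edges of ${\cal G}_c$ form a single generalized stem covering $X$. Let $x_0$ be the child of its input vertex. The \emph{depth} of $v\in X$ is its distance from $x_0$, and its \emph{word} is the sequence of colors on the path from $x_0$ to $v$. Distinct vertices have distinct words.

Let ${\cal W}_l\subseteq[N]^l$ be the set of words at depth $l$. Let $h_l(j)$ be the dimension of the space of real functions on ${\cal W}_l$ spanned by the functions that depend on at most $j$ of the $l$ letters.

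\begin{theorem}\label{th-stem}
Let ${\cal G}_c$ be a generalized stem with at least one fork, and let all its weights be nonzero. Let $d$ be the largest depth of a child of a fork. For every duty cycle, the following hold.
\begin{itemize}
\item[(a)] $\dim\V_j=\sum_lh_l(j)$. Hence $\En(\sigma_\eps)$ has order $\eps^{-\rho}$ in probability, where $\rho$ is the least $j$ such that $h_l(j)=|{\cal W}_l|$ for all $l$.
\item[(b)] For every waveform $\theta$, there is $c>0$ with $\En(\theta_\eps)\ge c\eps^{-2d}$. For some waveform, $\En(\theta_\eps)\le c'\eps^{-2d}$ for all small $\eps$.
\end{itemize}
\end{theorem}

\begin{pf}
(a) Let $P=P_l\cdots P_1$, where $P_k=A_{i_k}$ for $k$ in a set $I\subseteq[l]$ and $P_k=\bar A$ otherwise. The vector $Pe_{x_0}$ is supported at depth $l$. Its entry at the vertex $v$ with word $(w_1,\dots,w_l)$ is
$$\kappa_v\prod\nolimits_{k\in I}\alpha_{i_k}^{-1}{\bf 1}_{\{w_k=i_k\}}.$$
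Here $\kappa_v\ne0$ is the product of $\alpha_{w_1}\cdots\alpha_{w_l}$ and the weights on the path from $x_0$ to $v$. It does not depend on $P$. The products of indicators with $|I|\le j$ span the space that defines $h_l(j)$, which proves the formula for $\dim\V_j$. Since $h_l(j)=|{\cal W}_l|$ for $j\ge l$, the system is controllable, and Theorem \ref{th-energy} applies.

(b) Let $S$ be the diagonal matrix with entry $\eps^l$ at each vertex of depth $l$. Then $SA_iS^{-1}=\eps A_i$ and $SB=B$. Consequently, compressing a signal and its horizon by a factor $\eps$ changes its Gramian from $G$ to $\eps SGS$. Let $M$ be the transition matrix of $\theta$ over one period. Applying this rule to $K$ periods of $\theta$ gives
\begin{equation}\label{periodic}
G(\theta_\eps)=\eps S\Big(\sum\nolimits_{k=0}^{K-1}M^kG(\theta)(M^k)^\top\Big)S.
\end{equation}
Put $J=M-I$. By the Peano--Baker series, $J_{vx}=0$ unless $x$ is a proper ancestor of $v$. If $x$ is the parent of $v$, then $J_{vx}=\bar A_{vx}\ne0$.

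\emph{Lower bound.} Take two vertices $v,v'$ of depth $d$ with the same parent. They have the same $d$ proper ancestors in $X$. Consider the rows of $J$ indexed by $v$, $v'$ and the $d-1$ ancestors other than $x_0$. These $d+1$ rows are supported on $d$ columns, so they are dependent. The rows of the $d-1$ ancestors are independent, by triangularity. Hence there is a row vector $q$ with $qM=q$ and a nonzero entry at depth $d$.

Let $p=qS^{-1}$. Then $\|p\|\ge c\eps^{-d}$, while (\ref{periodic}) gives
$$pG(\theta_\eps)p^\top=qG(\theta)q^\top.$$
The right side does not depend on $\eps$, so $\lambda_{\min}(G(\theta_\eps))\le c'\eps^{2d}$.

\emph{Upper bound.} By Theorem \ref{th-energy}, some signal has a positive definite Gramian. Extend it by further intervals until its duty cycle is $\alpha$, and compress the result to $[0,1]$. Both operations preserve positive definiteness. This gives a waveform $\theta$ with $G(\theta)$ positive definite.

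Let $p$ be any row vector and $q=pS$. As $J^n=0$,
$$qM^k=\sum\nolimits_{j=0}^{n-1}\Big[\eps^j\tbinom kj\Big]\,\eps^{-j}qJ^j.$$
The matrix with entries $\eps\sum_{k<K}\eps^{i+j}\binom ki\binom kj$, $0\le i,j<n$, converges to the Gram matrix of the functions $t^j/j!$ on $[0,1]$. This limit is positive definite. For small $\eps$, (\ref{periodic}) therefore yields
\begin{equation}\label{coercive}
pG(\theta_\eps)p^\top\ge c\sum\nolimits_{j=0}^{n-1}\eps^{-2j}\|qJ^j\|^2.
\end{equation}

Let $q_l$ be the part of $q$ at depth $l$, so that $\|p\|^2=\sum_l\eps^{-2l}\|q_l\|^2$. For $l\le d$, we have $\eps^{-2l}\|q_l\|^2\le\eps^{-2d}\|q\|^2$.

For $l>d$, we claim that $qJ^{l-d}=0$ implies $q_l=0$. Suppose $q_l\ne0$, and let $k\ge l$ be the largest depth with $q_k\ne0$. The part of $qJ^{l-d}$ at depth $k-l+d$ is $q_k\bar A^{l-d}$. Distinct vertices of depth greater than $d$ have distinct parents. So right multiplication by $\bar A$ is injective on the row vectors supported at such a depth. As $k-l+d\ge d$, this gives $q_k\bar A^{l-d}\ne0$, proving the claim.

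The linear map $q\mapsto q_l$ thus factors through $q\mapsto qJ^{l-d}$, and neither map depends on $\eps$. Hence
$$\eps^{-2l}\|q_l\|^2\le c'\eps^{-2d}\,\eps^{-2(l-d)}\|qJ^{l-d}\|^2.$$
Summing over all $l$ and using (\ref{coercive}) gives $\|p\|^2\le c'\eps^{-2d}pG(\theta_\eps)p^\top$, which is the upper bound.
\end{pf}

\begin{example}
In Example \ref{ex-fork} with nonzero weights, the last depth has two words, which differ in one letter. Every other depth has one word. So $\rho=1$ and $d=n-2$. Random switching needs energy of order $\eps^{-1}$ for every $n$, whereas the best waveform needs order $\eps^{-(2n-4)}$. For $n\ge4$, a gap remains when the signals are compared at the same order $\eta$ of discrepancy. The two orders are then $\eta^{-2}$ and $\eta^{-(2n-4)}$.
\end{example}

\begin{example}
Let $N=2$, and take the complete binary stem of depth $h\ge1$ with nonzero weights. Here ${\cal W}_l=\{1,2\}^l$ for $l\le h$, $n=2^{h+1}-1$ and $\delta=2^h-1$. The multilinear monomials of degree at most $j$ give $h_l(j)=\sum_{k\le j}\binom lk$. Therefore
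$$n_j=\sum\nolimits_{l=j}^h\binom lj=\binom{h+1}{j+1}$$
eigenvalues of $G(\sigma_\eps)$ have order $\eps^j$ in probability. In particular,
$$\rho=h=\lfloor\log_2n\rfloor=1+\lfloor\log_2\delta\rfloor,$$
and $h$ is also the Strahler number. So the bound of Theorem \ref{th-strahler} and both upper bounds in (\ref{logbound}) are attained.

Inserting a path before $x_0$ does not change $\rho$. Hence, for every $n\ge3$, the largest generic exponent among structurally controllable systems with $n$ states lies between $\lfloor\log_2(n+1)\rfloor-1$ and $\lfloor\log_2n\rfloor$.
\end{example}

\section{Conclusions}\label{sec-con}
We have measured, in control energy, the gap between a switched system and its average. At a fixed duty cycle, independent random switching costs order $\eps^{-\rho}$ in probability, where $\rho$ is the averaging index. For almost all realizations of a structurally controllable system, $\rho$ is bounded by the Strahler number of a covering generalized cactus configuration, and so by $\log_2n$. Periodic switching admits no logarithmic bound, since on a generalized stem its best exponent is twice the largest depth of a child of a fork.

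Several questions remain. We have formulas in terms of the graph for the two exponents only in the case of generalized stems. Unless $n+1$ is a power of two, the largest generic value of $\rho$ is determined only to within one. Controllers that do not know the future of the switching signal are not covered.

\end{document}
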